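# A Direct Existence Proof for the Optimal Control of Shear-Thinning Fluids with Finite-Energy States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Guerra, Tiago and Sequeira on the existence of optimal controls for the steady generalized Navier–Stokes equations with exponent $1<\alpha_0\le\alpha(x)\le2$, in a bounded open subset of $\mathbb R^n$, $n=2,3$. We prove existence in this whole range, without smallness of the data, for weak solutions that obey an energy condition. If $n=2$ or $\alpha_0>6/5$, the condition is the usual energy inequality. Otherwise it is an explicit relaxation of that inequality. The proof uses no regularity theory, pressure, Minty argument or Lipschitz truncation. An example on a disconnected set in $\mathbb R^3$, with $\alpha<6/5$, shows that the theorem is false in this generality if the states must lie in $W^{1,2}_0$, as in its original formulation.

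## 1 Introduction

The subject of this note is a distributed control problem for the system

$$
\begin{cases}
-\operatorname{div}S(Dy)+y\cdot\nabla y+\nabla p=u&\text{in }\Omega,\\
\operatorname{div}y=0&\text{in }\Omega,\\
y=0&\text{on }\partial\Omega .
\end{cases}\tag{1}
$$

Here $\Omega\subset\mathbb R^n$, $n=2,3$, is bounded and open, $y$ is the velocity, $Dy$ its symmetric gradient, $p$ the pressure and $u$ the control. The model for the extra stress is

$$S(\eta)=(1+|\eta|)^{\alpha(x)-2}\eta ,\tag{2}$$

which describes electro-rheological fluids [15]. Given $y_d\in L^2(\Omega)$ and $\nu>0$, the problem is

$$(P_\alpha)\qquad\text{minimize}\quad J(u,y)=\frac12\|y-y_d\|_2^2+\frac\nu2\|u\|_2^2\quad\text{subject to (1)}.$$

Constant exponents were studied in [1], [11] and [16]. Guerra, Tiago and Sequeira [12, Theorem 1] state that $(P_\alpha)$ has a solution for every continuous exponent with $1<\alpha\le2$. They bound the states in $W^{1,2}_0$, identify the limit of the stresses by Minty's argument, prove strong convergence, and conclude by the direct method.

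Their statement needs a correction. The estimate $\|Dy\|_2\le C\|u\|_2$ in [12, Proposition 4] rests on the inequality $S(\eta):\eta\ge|\eta|^2$, which fails for $\alpha<2$. We show that the estimate itself is false, and that a minimizer with state in $W^{1,2}_0$ need not exist. We therefore keep all the hypotheses on the data and enlarge the class of states to weak solutions of finite energy.

If the $W^{1,2}$ bound is granted, one choice of test function replaces Propositions 5–7 of [12]; see Theorem 1(iii). Without that bound, the state is in general not an admissible test function. The usual remedy is Lipschitz truncation, combined with a study of the pressure [8], [5], [14] or in solenoidal form [2]. These works require $\alpha_0>2n/(n+2)$. We use two observations instead.

* It is enough to cut off strain and stress at the same level and to apply one linear projection.
* The cost bounds the velocity in $L^2$, and on planes $W^{1,q}$ embeds locally compactly in $L^2$ for every $q>1$. This is needed only when $n=3$ and $\alpha_0\le6/5$.

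Both have antecedents. Cutting off and then projecting is the device of Fonseca, Müller and Pedregal [7], and the selection among dyadic levels is familiar from [5]. The resulting statement is of div-curl type, related to [3] and [17]. The use of planes adapts the concentration-cancellation argument of DiPerna and Majda [6] for two-dimensional Euler flows. We know of no earlier complete proof that covers all the exponents.

Section 2 fixes the notation and lists the classical results we use. Sections 3 and 4 treat the tensor $S$ and the convective term, and Section 5 proves the existence theorem. Section 6 contains the counterexample, on which the existence proof does not depend.

## 2 Notation and classical results

We write $\|\cdot\|_q$ and $\|\cdot\|_{k,q}$ for the norms of $L^q$ and $W^{k,q}$, and keep the first notation for $0<q<1$. The conjugate exponent is $q'$, and $(\cdot,\cdot)$ is the integral of the scalar product. We set

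$$\mathcal V=\{\varphi\in\mathcal D(\Omega):\operatorname{div}\varphi=0\},\qquad V_q=\{y\in W^{1,q}_0(\Omega):\operatorname{div}y=0\}.$$

Matrix fields are symmetric. Fields on $\Omega$ are extended by zero. We regard $\bar\Omega$ as a subset of a large flat torus $\mathbb T$ and put

$$L\psi=D(\operatorname{curl}\psi).$$

When $n=2$, $\psi$ is scalar and $\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$.

Besides Rellich's theorem and Poincaré's inequality, we use three classical facts.

**Lemma 1 (Korn's inequality, see [4]).** *If $1<q<\infty$ and $y\in W_0^{1,q}(\Omega)$, then $\|y\|_{1,q}\le C\|Dy\|_q$.*

**Lemma 2 (Gagliardo–Nirenberg inequality [13]).** *If $1\le q\le2$, $\theta=2-2/q$ and $v\in W^{1,q}(\mathbb R^2)$, then $\|v\|_2\le C\|v\|_q^\theta\|\nabla v\|_q^{1-\theta}$.*

**Lemma 3 (Projection).** *Let $\Pi$ be the orthogonal projection of $L^2(\mathbb T)$ onto the symmetric gradients of divergence-free fields, and let $1<q<\infty$. Then $\Pi$ is bounded on $L^q$, and $\Pi Dw=Dw$ for every divergence-free $w\in W^{1,q}(\mathbb T)$. Moreover $\Pi F=L\psi$, where $F\mapsto\psi$ is linear and bounded from $L^q$ to $W^{2,q}$.*

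*Proof.* We have $\Pi F=Dw=L\psi$, with

$$w=2\Delta^{-1}(I-\nabla\Delta^{-1}\operatorname{div})\operatorname{div}F,\qquad\psi=-\Delta^{-1}\operatorname{curl}w,$$

where $\operatorname{curl}w=\partial_1w_2-\partial_2w_1$ if $n=2$. The estimates follow from the $L^q$ boundedness of the periodic Riesz transforms [10]. ∎

## 3 Properties of the extra tensor $S$

We assume that $\alpha$ is measurable and that

$$1<\alpha_0\le\alpha(x)\le2 .$$

This includes every continuous $\alpha:\bar\Omega\to(1,2]$. The tensor $S$ is measurable in $x$ and $C^1$ in $\eta$, with $S(0)=0$, and it satisfies

**A1.** $\ |S'(\eta)|\le C(1+|\eta|)^{\alpha(x)-2}$,

**A2.** $\ S'(\eta):\zeta:\zeta\ge c\,(1+|\eta|)^{\alpha(x)-2}|\zeta|^2$, with $c>0$.

The tensor (2) qualifies. Indeed, its derivative is symmetric, with eigenvalues $(1+t)^{\alpha-2}$ and $(1+t)^{\alpha-3}(1+(\alpha-1)t)$, where $t=|\eta|$.

Integrating A1 along $[0,\eta]$ and A2 along $[\zeta,\eta]$ gives

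$$|S(\eta)|\le C(1+|\eta|)^{\alpha-1},\tag{3}$$

$$(S(\eta)-S(\zeta)):(\eta-\zeta)\ge c\,(1+|\eta|+|\zeta|)^{\alpha-2}|\eta-\zeta|^2 .\tag{4}$$

From (3), and from (4) with $\zeta=0$, we get

$$|S(\eta)|^2+(1+|\eta|)^\alpha\le C\,(1+S(\eta):\eta).\tag{5}$$

Hence a bound on the energy

$$E(y)=(S(Dy),Dy)$$

bounds $S(Dy)$ in $L^2$ and, by Lemma 1, bounds $y$ in $V_{\alpha_0}$.

We fix a number $s\in(1,\alpha_0)$. If $\alpha_0>2n/(n+2)$, that is, if $n=2$ or $\alpha_0>6/5$, we take $s$ so close to $1$ that $W^{1,\alpha_0}_0(\Omega)$ embeds compactly in $L^{2s}(\Omega)$. For $F\in L^2(\Omega)$ and open $\omega\Subset\Omega$, let

$$|F|_\omega=\sup\{(F,L\psi):\ \psi\in\mathcal D(\omega),\ \|\psi\|_{2,s'}\le1\}.$$

**Proposition 1.** *Let $y_k\rightharpoonup y$ in $V_{\alpha_0}$ with $E(y_k)$ bounded, and let $S(Dy_k)\rightharpoonup\tilde S$ in $L^2$. If $|S(Dy_k)-\tilde S|_\omega\to0$ for every $\omega\Subset\Omega$, then $Dy_k\to Dy$ in measure.*

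*Proof.* Choose any indices $l=l(k)\ge k$ and put

$$A_k=Dy_k-Dy_l,\qquad H_k=S(Dy_k)-S(Dy_l),\qquad m_k=1+|Dy_k|+|Dy_l| .$$

By (3)–(5),

$$A_k:H_k\ge0,\qquad|A_k|\le m_k,\qquad|H_k|\le Cm_k^{\alpha-1},\qquad\int_\Omega m_k^\alpha\le C .$$

*Step 1: projection.* We claim that, for every $\chi\in L^\infty(\Omega)$,

$$(I-\Pi)(\chi A_k)\to0\quad\text{and}\quad\Pi(\chi H_k)\to0\quad\text{in }L^s(\mathbb T).\tag{6}$$

Both $A_k$ and $H_k$ are bounded in $L^{\alpha_0}$, and $s<\alpha_0$. By Hölder's inequality and density we may therefore assume $\chi\in\mathcal D(\Omega)$. The operator $R\psi=\chi L\psi-L(\chi\psi)$ is of first order, so it is compact from $W^{2,q}$ to $L^q$.

Lemma 3 gives $A_k=L\psi_k$ with $\psi_k\rightharpoonup0$ in $W^{2,s}$. Thus $(I-\Pi)(\chi A_k)=(I-\Pi)R\psi_k\to0$. By duality and Lemma 3, there is a bounded sequence $\phi_k$ in $W^{2,s'}$ such that

$$\|\Pi(\chi H_k)\|_s=(\chi H_k,L\phi_k)=(H_k,L(\chi\phi_k))+(H_k,R\phi_k).$$

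The first term tends to zero by hypothesis. The second does so because $H_k\rightharpoonup0$ in $L^2$ and $R\phi_k$ is precompact in $L^2$.

*Step 2: cut-off.* Fix $\lambda\ge1$ and set $\tau=m_k/\lambda$. Split $\Omega$ into finitely many measurable sets $G$, on each of which $\lambda^a\le\lambda^{\alpha(x)}\le2\lambda^a$ for some constant $a$. Write

$$1_GA_k=A^\flat+A^\sharp,\qquad1_GH_k=H^\flat+H^\sharp,$$

where $\flat$ denotes the part on $\{\tau\le1\}$ and $\sharp$ the part on $\{\tau>1\}$. The $\flat$ parts are bounded in $L^\infty$. So, by (6), as $k\to\infty$,

$$
\begin{aligned}
(A^\flat,H^\flat)&=(A^\flat,\Pi H^\flat)+((I-\Pi)A^\flat,H^\flat)\\
&=-(A^\flat,\Pi H^\sharp)-((I-\Pi)A^\sharp,H^\flat)+o(1)\\
&\le C\|A^\flat\|_{s'}\|H^\sharp\|_s+C\|A^\sharp\|_s\|H^\flat\|_{s'}+o(1).
\end{aligned}
$$

On $G$, both $|A_k|/\lambda$ and $|H_k|/\lambda^{a-1}$ are at most $C\tau^{\alpha-1}$ where $\tau\le1$, and at most $C\tau$ where $\tau>1$. Young's inequality then yields

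$$(A^\flat,H^\flat)\le C\lambda^a\Big(\int_{G\cap\{\tau\le1\}}\tau^{(\alpha-1)s'}+\int_{G\cap\{\tau>1\}}\tau^s\Big)+o(1).$$

Let $\varepsilon=\alpha_0-s$. Then $s\le\alpha-\varepsilon$, and $(\alpha-1)s'=\alpha+\frac{\alpha-s}{s-1}\ge\alpha+\varepsilon$. Also $\lambda^a\tau^\alpha\le m_k^\alpha$ on $G$. Summing over the sets $G$, we obtain

$$\int_{\{m_k\le\lambda\}}A_k:H_k\le C\int_\Omega m_k^\alpha\,\min\Big\{\frac{m_k}\lambda,\frac\lambda{m_k}\Big\}^\varepsilon+o(1),\tag{7}$$

with $C$ independent of $\lambda$ and $k$.

*Step 3: averaging.* Fix $\lambda_0\ge1$ and average (7) over $\lambda=2^j\lambda_0$, $j=1,\dots,N$. The sum over $j$ of the factors $\min\{\cdot,\cdot\}^\varepsilon$ is at most $2/(1-2^{-\varepsilon})$. Hence

$$\limsup_{k\to\infty}\int_{\{m_k\le\lambda_0\}}A_k:H_k\le\frac CN\qquad\text{for every }N .$$

By (4), $\int_{\{m_k\le\lambda_0\}}|A_k|^2\to0$. Since $|\{m_k>\lambda_0\}|\le C/\lambda_0$, it follows that $A_k\to0$ in measure. The indices $l(k)$ were arbitrary, so $Dy_k$ is a Cauchy sequence in measure. Its limit must be its weak limit $Dy$. ∎

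## 4 Properties of the convective term

We shall write (1) in the form

$$(y\otimes y-T,D\varphi)=0\qquad\text{for all }\varphi\in\mathcal V .\tag{8}$$

**Proposition 2.** *Let $y_k\rightharpoonup y$ in $V_{\alpha_0}$ and in $L^2$, and let $T_k\rightharpoonup T$ in $L^2$. If each pair $(y_k,T_k)$ satisfies (8), then so does $(y,T)$, and $|T_k-T|_\omega\to0$ for every $\omega\Subset\Omega$.*

*Proof.* If $\alpha_0>2n/(n+2)$, then $y_k\otimes y_k\to y\otimes y$ in $L^s$, and both assertions follow at once. For the rest of the proof, $n=3$.

*Step 1: fluxes through planes.* Let $\mathcal O$ be a bounded open set, $\chi\in\mathcal D(\mathcal O)$, and $e,\xi$ two orthonormal vectors. For $v\in L^2(\mathcal O)$ define

$$f_v(t)=\int_{\{x\cdot\xi=t\}}\chi\,(v\cdot e)(v\cdot\xi).$$

If $(v,T)$ satisfies (8) in $\mathcal O$, then

$$\|f_v\|_2\le C\,(\|v\|_2^2+\|T\|_2).\tag{9}$$

To see this, choose coordinates in which $e=e_1$ and $\xi=e_2$. Given $g\in\mathcal D(\mathbb R)$ with $\|g\|_2\le1$, let $\Gamma=\Gamma(x_2)$ solve $\Gamma''=g$ with $\Gamma(0)=\Gamma'(0)=0$. Then $|\Gamma|+|\Gamma'|\le C$ on $\mathcal O$. So the divergence-free field $\varphi=(\partial_2(\chi\Gamma),-\partial_1(\chi\Gamma),0)$ satisfies

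$$|D\varphi-\chi\,g(x_2)\operatorname{sym}(e_1\otimes e_2)|\le C .$$

Inserting it in (8) gives $|\int f_v\,g|\le C(\|v\|_2^2+\|T\|_2)$, which proves (9).

Next let $v,z\in L^2(\mathcal O)\cap W^{1,q}(\mathcal O)$, with $q$ and $\theta$ as in Lemma 2. Then $|f_v(t)-f_z(t)|$ is at most the product of the $L^2$ norms of $|v|+|z|$ and of $\chi(v-z)$ on the plane $\{x\cdot\xi=t\}$. We estimate the first factor in $L^2(dt)$, and the second in $L^1(dt)$ by Lemma 2. Hölder's inequality gives

$$\|f_v-f_z\|_{2/3}\le C\,(\|v\|_2+\|z\|_2)\,\|v-z\|_q^\theta\,\|v-z\|_{1,q}^{1-\theta}.\tag{10}$$

It also gives

$$|(v\otimes v-z\otimes z,\ \chi\operatorname{sym}(e\otimes\xi))|\le\|f_v-f_z\|_1\le\|f_v-f_z\|_{2/3}^{1/2}\,\|f_v-f_z\|_2^{1/2}.\tag{11}$$

The matrices $\operatorname{sym}(e\otimes\xi)$ with $e\perp\xi$ span the trace-free symmetric matrices. Hence, for every divergence-free $\varphi\in\mathcal D(\mathcal O)$, the field $D\varphi$ is a finite sum of fields $\chi\operatorname{sym}(e\otimes\xi)$.

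*Step 2: the limit equation.* Take $\mathcal O=\Omega$ and $q=\alpha_0$, so that $\theta>0$. By (10) and Rellich's theorem, $f_{y_k}\to f_y$ in $L^{2/3}$. By (9), the functions $f_{y_k}$ are bounded in $L^2$, and $f_y\in L^2$ by Fatou's lemma. Now (11) gives $(y_k\otimes y_k,D\varphi)\to(y\otimes y,D\varphi)$ for all $\varphi\in\mathcal V$. Thus $(y,T)$ satisfies (8).

*Step 3: the same estimates on small balls.* Let $B$ be the unit ball and fix a divergence-free $\varphi\in\mathcal D(B)$. For $x\in\omega$ and $0<r<\operatorname{dist}(\omega,\partial\Omega)$, set

$$b_r(x)=\int_BT_k(x+r\zeta):D\varphi(\zeta)\,d\zeta,$$

$$h_r(x)=\int_B\big(1+|y_k|^2+|\nabla y_k|+|T_k|^2\big)(x+r\zeta)\,d\zeta .$$

Then $\|b_r\|_{L^2(\omega)}+\|h_r\|_{L^1(\omega)}\le C$, uniformly in $k$ and $r$.

Let $v=y_k(x+r\,\cdot)$ and let $z$ be its mean over $B$. Both $(v,T_k(x+r\,\cdot))$ and $(z,0)$ satisfy (8) in $B$, so

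$$b_r(x)=(v\otimes v-z\otimes z,D\varphi).$$

By Poincaré's inequality, $\|v-z\|_{1,1}\le Crh_r(x)$. We apply (9), (10) with $q=1$, and (11), and find

$$|b_r|\le C\,(rh_r^{3/2})^{1/2}\,h_r^{1/2}=Cr^{1/2}h_r^{5/4}.$$

Therefore $\|b_r\|_{L^{4/5}(\omega)}\le Cr^{1/2}$. Since $4/5<s<2$, interpolation with the $L^2$ bound gives a $\sigma>0$ such that

$$\|b_r\|_{L^s(\omega)}\le Cr^\sigma .\tag{12}$$

*Step 4: summation over scales.* Let $\kappa\in\mathcal D(B)$ be a radial mollifier and $\kappa_r=r^{-3}\kappa(\cdot/r)$. The function $\kappa_{1/2}-\kappa$ is radial and has mean zero. By Newton's theorem it equals $\Delta\Theta$ for some $\Theta\in\mathcal D(B)$. Hence, for $\psi\in\mathcal D(\omega)$,

$$(\kappa_{r/2}-\kappa_r)*\psi=r^{-1}\Theta(\cdot/r)*\Delta\psi .$$

Let $b_r^i$ be the function of Step 3 for $\varphi=\operatorname{curl}(\Theta e_i)$. Then

$$\big(T_k,L((\kappa_{r/2}-\kappa_r)*\psi)\big)=\sum_{i=1}^3\int_\omega b_r^i\,\Delta\psi_i .$$

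We use (12) at the scales $r,r/2,r/4,\dots$ and add, which gives

$$|(T_k,L(\psi-\kappa_r*\psi))|\le Cr^\sigma\|\psi\|_{2,s'} .$$

The same bound holds for the weak limit $T$. For fixed $r$, the fields $L(\kappa_r*\psi)$ with $\psi\in\mathcal D(\omega)$ and $\|\psi\|_{2,s'}\le1$ form a precompact subset of $L^2$. On this set $(T_k-T,\cdot)$ tends to zero uniformly. Thus $\limsup_k|T_k-T|_\omega\le Cr^\sigma$, and we let $r\to0$. ∎

## 5 Main result

**Definition 1.** Let $u\in L^2(\Omega)$. A *weak solution* of (1) is a field $y\in V_{\alpha_0}\cap L^2(\Omega)$ with $E(y)<\infty$ and

$$(S(Dy)-y\otimes y,D\varphi)=(u,\varphi)\qquad\text{for all }\varphi\in\mathcal V.\tag{13}$$

It is a *$V_2$-solution* if $y\in V_2$ and (13) holds for all $\varphi\in V_2$. For $M\ge0$, let $\mathcal A_M$ be the set of pairs $(u,y)$ such that $y$ is a weak solution and

$$E(y)\le\max\{(u,y),M\}.\tag{14}$$

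For $M=0$, condition (14) is the energy inequality $E(y)\le(u,y)$, and a larger $M$ only enlarges the class. Taking $\varphi=y$ shows that $V_2$-solutions satisfy $E(y)=(u,y)$. So every $\mathcal A_M$ contains all the pairs considered in [12], including the $C^{1,\gamma}$-solutions, which are the $V_2$-solutions that belong to $C^{1,\gamma}(\bar\Omega)$. Uniqueness of the state is not assumed.

**Theorem 1 (Main result).** *Let $\Omega\subset\mathbb R^n$, $n=2,3$, be bounded and open, and let $y_d\in L^2(\Omega)$ and $\nu>0$. Let $S$ be as in Section 3, satisfying A1–A2 with $1<\alpha_0\le\alpha\le2$.*

*(i) Problem $(P_\alpha)$ has a solution in $\mathcal A_M$ for every $M\ge M_0:=2\nu^{-1/2}\|y_d\|_2^2$.*

*(ii) If $n=2$ or $\alpha_0>6/5$, it has a solution in $\mathcal A_M$ for every $M\ge0$.*

*(iii) Posed over $V_2$-solutions, it has a solution if and only if it has a minimizing sequence whose states are bounded in $W^{1,2}_0(\Omega)$.*

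*Proof.* In each case $(0,0)$ is admissible. If it is optimal, we are done. Otherwise we may assume that the minimizing sequence satisfies $J(u_k,y_k)\le J(0,0)$. Then

$$\|u_k\|_2\le\nu^{-1/2}\|y_d\|_2,\qquad\|y_k\|_2\le2\|y_d\|_2,\qquad E(y_k)\le\max\{M_0,M\},$$

where $M=0$ in case (iii). By (5) and Lemma 1, along a subsequence,

$$u_k\rightharpoonup u\ \text{ in }L^2,\qquad y_k\rightharpoonup y\ \text{ in }V_{\alpha_0}\text{ and in }L^2,\qquad S(Dy_k)\rightharpoonup\tilde S\ \text{ in }L^2 .$$

Since $J$ is weakly lower semicontinuous on $L^2\times L^2$, it remains to show that $(u,y)$ is admissible.

*Case (iii).* Necessity is trivial. If $y_k$ is bounded in $V_2$, then $y_k\rightharpoonup y$ in $V_2$ and $y_k\to y$ in $L^4$. The test function $y_k-y$ gives

$$(S(Dy_k)-S(Dy),Dy_k-Dy)=(u_k,y_k-y)+(y_k\otimes y_k-S(Dy),Dy_k-Dy)\to0 .$$

By (4), a subsequence of $Dy_k$ converges to $Dy$ almost everywhere. Hence $\tilde S=S(Dy)$, and (13) passes to the limit for every $\varphi\in V_2$.

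*Cases (i) and (ii).* Let $F_k$ be the diagonal matrix field with entries $\int_{-\infty}^{x_i}(u_k)_i\,dx_i$, and define $F$ from $u$ in the same way. Then $\operatorname{div}F_k=u_k$ and $F_k\rightharpoonup F$ in $L^2(\Omega)$. Since

$$(F_k-F,L\psi)=-(u_k-u,\operatorname{curl}\psi),$$

Rellich's theorem gives $|F_k-F|_\omega\to0$.

Equation (13) for $y_k$ is (8) with $T_k=S(Dy_k)+F_k$. By Proposition 2, the pair $(y,\tilde S+F)$ satisfies (8), and $|S(Dy_k)-\tilde S|_\omega\to0$. By Proposition 1, a subsequence of $Dy_k$ converges to $Dy$ almost everywhere. Hence $\tilde S=S(Dy)$ and (13) holds.

Finally, $E(y)\le\liminf_kE(y_k)$ by Fatou's lemma. In case (i) the right-hand side is at most $M$. In case (ii), $y_k\to y$ in $L^2$, so $(u_k,y_k)\to(u,y)$. In both cases (14) follows. ∎

**Remark.** When $n=3$ and $\alpha_0\le6/5$, the pair found in (i) solves (1) and costs no more than any pair satisfying the energy inequality. We do not prove that it satisfies that inequality itself.

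## 6 Necessity of enlarging the class of states

**Proposition 3.** *Let $n=3$ and $\nu>0$, and let $S$ be given by (2) with a constant $\alpha\in(1,2)$.*

*(a) In no nonempty open set does an estimate $\|Dy\|_2\le C\|u\|_2$ hold for all smooth compactly supported solutions of (1).*

*(b) If $\alpha<6/5$, there are a bounded open set $\Omega$ and a field $y_d\in L^2(\Omega)$ such that $J$ has no minimizer among $V_2$-solutions, and none among $C^{1,\gamma}$-solutions.*

*Proof.* We use Gavrilov's steady Euler flow [9, Sections 2 and 3]. In cylindrical coordinates $(\rho,\vartheta,x_3)$, near the circle $\{\rho=1,\ x_3=0\}$, he constructs an analytic function

$$P(\rho,x_3)=\tfrac12\big((\rho-1)^2+x_3^2\big)+\text{terms of higher order}$$

and an axisymmetric field $W$ with $W\cdot\nabla P=0$ and $W\cdot e_\rho=\partial_3P/\rho$. The field $W$ is smooth and nonzero off the circle. For small $\delta>0$ and every smooth $\phi$ supported in $[\delta,2\delta]$, the field $U=\phi(P)W$ belongs to $\mathcal D(\mathbb R^3)$ and is divergence free, and $U\cdot\nabla U$ is a gradient.

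We first choose $\phi$ so that

$$\int_{\{DU\ne0\}}|DU|^{2\alpha-4}\,|\nabla DU|^2<\infty .\tag{15}$$

On $(\delta,2\delta)$ take $\phi=e^{-g}$, where $g(t)=\Lambda/(t-\delta)+\Lambda/(2\delta-t)$. In the shell $\{\delta<P<2\delta\}$ we have

$$e_\vartheta\cdot DU\,e_\vartheta=e^{-g}\,\frac{\partial_3P}{\rho^2},\qquad W\cdot DU\,\nabla P=-\tfrac12|W|^2|\nabla P|^2e^{-g}\,(g'-\beta),$$

where $\beta(\rho,x_3)$ is smooth on the closed shell and independent of $\Lambda$. Hence

$$|DU|\ge c\,e^{-g}|\Phi|,\qquad\Phi(\rho,x_3)=(g'(P)-\beta,\ \partial_3P).$$

At a zero of $\Phi$, its Jacobian equals $g''\,\partial_\rho P\,\partial_3^2P+O(1)$, with the remainder bounded independently of $\Lambda$. There $|\partial_\rho P|=|\nabla P|$ and $\partial_3^2P$ are bounded away from zero, and $g''\ge2\Lambda/\delta^3$. So the zeros are nondegenerate for large $\Lambda$. They are finite in number, since $|\Phi|\to\infty$ at the boundary of the shell. As $2\alpha-4>-2$, the function $|\Phi|^{2\alpha-4}$ is integrable. The integrand in (15) is at most

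$$Ce^{-(2\alpha-2)g}\,(1+g'^2+g'')^2\,|\Phi|^{2\alpha-4}\le C|\Phi|^{2\alpha-4},$$

which proves (15).

Rescale $U$ so that it is supported in $B$ and $\|U\|_2=1$. For $\mu,r>0$, the field

$$z=\mu\,r^{-3/2}\,U\big((x-x_0)/r\big)$$

solves (1) in the ball $B(x_0,r)$ with the force $w=-\operatorname{div}S(Dz)$, because its convective term is a gradient. Note that $\nabla Dz=0$ almost everywhere on $\{Dz=0\}$. By scaling, A1 and (15),

$$\|z\|_2=\mu,\qquad\|Dz\|_2=c\,\mu/r,\qquad\|w\|_2^2\le C\mu^{2\alpha-2}\,r^{6-5\alpha}.$$

Letting $\mu\to\infty$ with $r$ fixed proves (a).

For (b), let $\Omega$ be the union of the separated balls $\Omega_j=B(2^{2-j}e_1,2^{-j})$, $j\ge1$. Let $(w_j,z_j)$ be the pair above in $\Omega_j$, with $\mu=1/j$, and put $y_d=\sum_jz_j\in L^2(\Omega)$.

Suppose that $(u,y)$ is a minimizer in either class. Replacing it on one ball $\Omega_j$ by $(w_j,z_j)$ gives a pair of the same class. Hence

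$$\|y-z_j\|_{L^2(\Omega_j)}^2\le\nu\|w_j\|_2^2\le C\,2^{-j(6-5\alpha)} .$$

Thus $\|y\|_{L^2(\Omega_j)}\ge1/(2j)$ for large $j$. Poincaré's inequality in $\Omega_j$ now gives $\|\nabla y\|_{L^2(\Omega_j)}\ge c\,2^j/j\to\infty$, which contradicts $y\in V_2$. ∎

The set in (b) is disconnected, which the formulation of $(P_\alpha)$ in [12] allows. We do not decide whether optimal states belong to $W^{1,2}_0$ on smooth connected domains.
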